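# The Capacity of Multi-User Non-Linearly Separable Distributed Computing with Block Codes: Two Servers per Tile Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khalesi, Tanha, Malak and Elia study $K$ users who request arbitrary polynomials from $N$ servers. Each server evaluates the monomials of one of $n_{\mathcal P}$ exponent tiles and sends $T$ file-sized signals to at most $\Delta$ users. For large tiles, their single-shot schemes have rate $K/N=1/n_{\mathcal P}$, which does not grow with $\Delta$.

We determine how far this can be improved by linear codes that act across the components of the files, when the number of users is large and each server may exceed its load by an arbitrarily small $\varepsilon$. For $1\le T\le\Delta$, we achieve the rate $(\Delta+T-1)/(2n_{\mathcal P})$ with zero error, for all demands and all tile sizes. Each user listens to at most two servers per tile. If every tile has more than $T$ monomials of its own, no such code exceeds $(\Delta+T)/(2n_{\mathcal P})$ on generic demands. For $T\le\Delta-3$, a refined converse tends to the achievable rate as the number of these monomials grows. With a single shot and no overhead, we achieve $\Delta/(3n_{\mathcal P})$.

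The construction uses regular graphs with deeply nested cuts, and it needs extremely many users and extremely long files. We show that, for large $\Delta$, exponentially many users are necessary to approach the single-shot capacity.

## I. Introduction

In the non-linearly separable computing problem of [1], the monomials that users may request are grouped into tiles. A tile is specified by $\Gamma$ basis subfunctions and a window of $\Lambda$ exponents for each. A server works on one tile and can be heard by $\Delta$ users. The schemes of [1] spend up to $\min(\Delta,\Lambda^\Gamma)$ servers per tile on each group of $\Delta$ users. For large tiles this is one server per user and tile, so the ability to multicast brings no gain. Converse bounds are left open in [1].

There is an apparent reason for this. The demands of $\Delta$ users on a large tile are linearly independent, so the users seem to have nothing to share. We show that they can nevertheless share servers almost as well as users with identical demands.

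**Example 1.** Let every user request an arbitrary polynomial of degree below $100$ in one file $W$. Suppose that each server can evaluate all these powers and reach $\Delta=20$ users.

- The schemes of [1] use $K$ servers.
- Every single-shot code that treats the components of $W$ separately needs more than $0.83K$ servers in the worst case.
- For suitable large $K$, our code uses $K/10$ servers, each sending $1+\varepsilon$ symbols per file component.
- For small $\varepsilon$, no linear code serves all demands with $0.098K$ servers.

In our code, servers are the vertices of a $20$-regular graph and users are its edges. A user subtracts the signals of its two endpoints, reorders the result, and applies a short correction.

### A. Related Works

The tilings of [1] extend tessellated distributed computing [2], which treats linearly separable demands. For those demands, Namboodiri, Peter, Malak and Elia [3] dropped the disjoint-support assumption of [2]. They gave a nullspace scheme and a degrees-of-freedom converse, which match under divisibility conditions. Their codes do not subpacketize the files. Their counting argument shows that such codes improve on the single-shot schemes of [1] by less than a factor of two when tiles are large; see (3) below.

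Coding across file components is standard in single-receiver problems [4], [5]. The closest structure to our code is storage over graphs, where Li and Sun [6] let each edge recover one prescribed source from its endpoints. They align interference on the components that remain after a colour class is deleted, and our condition (N1) corresponds to their absence of internal edges. Our edges request unrelated linear combinations, and we need many nested levels of such alignment.

Two further ideas are borrowed. Reordering each user's symbols so that interference falls on symbols known to the other users is the principle of coded caching [7], [8]. Our users have no caches, so we make the known part small enough to transmit. Our graphs come from finite groups whose relations survive the deletion of generators, built by induction on the generating set. This method is taken from Otto [9] and Auinger, Bitterlich and Otto [10]. We prove all the properties that we use.

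### B. Our Contributions

- **Two servers per tile:** With long files and many users, the rate $(\Delta+T-1)/(2n_{\mathcal P})$ is achievable at load $T+\varepsilon$ (Theorem 1). The task assignment and the connectivity do not depend on the demands. For $T=1$ and large tiles, this improves on [1] by the factor $\Delta/2$.
- **A matching converse:** For linear codes on the same tiles, the numerator $\Delta+T-1$ cannot be increased by more than one, provided that each tile has more than $T$ monomials of its own. For $T\le\Delta-3$, the gap vanishes as that number grows (Theorem 2). No disjoint-support assumption is made.
- **Other windows do not help:** Letting each server evaluate any $\Lambda^\Gamma$ monomials gains only a factor $1+o(1)$, when $T$ is fixed and $\Delta$, $\Lambda^\Gamma$ and $P/\Gamma$ grow (Theorem 3). Here $P$ is the number of exponents per subfunction.
- **The number of users:** For large $\Delta$, approaching the single-shot capacity requires a number of users exponential in the number of monomials that a tile has to itself (Proposition 1).

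**Notations.** We write $[n]=\{1,\dots,n\}$. The $u$-th component of a vector $w$ is $w(u)$. For an edge set $C$ of a graph $G$, the graph $G-C$ has the same vertices and lacks the edges in $C$. A *$\tau$-random subset* of a set contains each element independently with probability $\tau$.

## II. System Model

We follow [1], except that encoding and decoding coefficients may be matrices. As in [1, Example 1], the output files $W_1,\dots,W_L\in\mathbb R^s$ are vectors, and products are taken component-wise.

*a) Demand Phase:* Let $\mathcal U$ be the set of tuples $\mathbf p\in[P]^L$ with at most $\Gamma$ entries larger than $1$. User $k\in[K]$ requests
$$F_k=\sum_{\mathbf p\in\mathcal U}c_{k,\mathbf p}\,w_{\mathbf p},\qquad w_{\mathbf p}=\prod_{\ell\in[L]}W_\ell^{p_\ell-1}\in\mathbb R^s,$$
with real coefficients $c_{k,\mathbf p}$. A tuple is *non-constant* if it differs from $(1,\dots,1)$.

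*b) Non-Linear Computing Phase:* Assume $\Lambda\mid P$. A *standard tile* is given by a $\Gamma$-subset $\mathcal Q\subseteq[L]$ and a window $\{(j_\ell-1)\Lambda+1,\dots,j_\ell\Lambda\}\subseteq[P]$ for each $\ell\in\mathcal Q$. It consists of the tuples that lie in these windows on $\mathcal Q$ and equal $1$ elsewhere. There are
$$n_{\mathcal P}=\binom L\Gamma\Big(\frac P\Lambda\Big)^\Gamma$$
standard tiles, and they cover $\mathcal U$. Server $n$ evaluates $w_{\mathbf p}$ for the tuples $\mathbf p$ of one tile $\mathcal P_n$.

A non-constant tuple is *private* if it lies in exactly one tile. Let $B$ be the largest size of a tile, and let $b$ be the smallest number of private tuples in a tile. Standard tiles have
$$B=\Lambda^\Gamma,\qquad b\ge(\Lambda-1)^\Gamma,$$
since a tuple with $\Gamma$ entries larger than $1$ determines its tile.

Apart from Theorem 3, our results hold for any fixed family of $n_{\mathcal P}$ tiles covering $\mathcal U$. In particular, they hold for the tile closures of [1, Theorem 2].

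*c) Communication Phase:* Server $n$ sends one vector $\mathbf z_n$ to a set $\mathcal T_n$ of at most $\Delta$ users. Encoding and decoding are linear:
$$\mathbf z_n=\sum_{\mathbf p\in\mathcal P_n}\mathbf E_{n,\mathbf p}\,w_{\mathbf p},\qquad F_k'=\sum_{n:\,k\in\mathcal T_n}\mathbf D_{k,n}\,\mathbf z_n .$$
This is a *block code* of length $s$. It has *load* at most $\rho$ if every $\mathbf z_n$ has at most $\rho s$ entries. It is *lossless* if $F_k'=F_k$ for all $k$ and all values of the files. Its rate is $R=K/N$. Codes with $s=1$ are called *scalar*, and the $T$-shot schemes of [1] are scalar codes of load $T$. As in [1], linear operations are not charged.

Let $N^*(K,\rho)$ be the least $N$ for which every demand has a lossless block code of load at most $\rho$. All parts of the code may depend on the demand. For an integer $T\ge1$, the *capacity* is
$$C(T)=\lim_{\varepsilon\downarrow0}\ \sup_K\ \frac{K}{N^*(K,T+\varepsilon)}. \tag{1}$$

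## III. Problem Formulation in Block Tensor Form

Put $\mathbf D_{k,n}=0$ for $k\notin\mathcal T_n$, and $\mathbf E_{n,\mathbf p}=0$ for $\mathbf p\notin\mathcal P_n$. For non-constant $\mathbf p$, the components $w_{\mathbf p}(u)$ are distinct non-constant monomials in the file entries. Comparing coefficients shows that every lossless code satisfies
$$\sum_{n\in[N]}\mathbf D_{k,n}\mathbf E_{n,\mathbf p}=c_{k,\mathbf p}\,\mathbf I_s\qquad\text{for all }k\text{ and all non-constant }\mathbf p\in\mathcal U. \tag{2}$$
This is the factorization $\bar{\mathcal F}=\bar{\mathcal E}\times_1\mathbf D$ of [1], with matrix entries.

For $s=1$, the dimension count of [3] applies. Let tile $\beta$ have $b_\beta\ge1$ private tuples. Each transmitted symbol of that tile contributes to their $K\times b_\beta$ coefficient matrix a term of rank at most one with at most $\Delta$ non-zero rows. Such terms form a set of dimension at most $\Delta+b_\beta-1$. For almost every demand, a scalar code of load $T$ therefore has
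$$\frac NK\ \ge\ \frac1T\sum_{\beta}\frac{b_\beta}{\Delta+b_\beta-1}. \tag{3}$$
If $\Delta\le b$, this gives $R<2T/n_{\mathcal P}$. Block codes are not subject to (3), but they do obey a cut-set bound.

Call a demand *generic* if all square submatrices of $(c_{k,\mathbf p})$ are non-singular. Almost every demand is generic.

**Lemma 1.** *Consider a lossless code of load at most $\rho$ for a generic demand. Let $J$ be a set of users and $X$ a set of $|J|$ non-constant tuples. Then at least $|J|/\rho$ servers both evaluate a tuple of $X$ and transmit to a user of $J$.*

*Proof.* By (2), the block matrix $(c_{k,\mathbf p}\mathbf I_s)_{k\in J,\mathbf p\in X}$ is a sum of one matrix of rank at most $\rho s$ for each such server. Its rank is $|J|s$. ∎

## IV. Main Results

Section IV-A presents the code. Section IV-B proves the converse and deduces the capacity bounds. Section IV-C treats arbitrary task assignments, and Section IV-D bounds the number of users from below.

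### A. Achievable System Rate

**Theorem 1.** *Let $T$ be an integer with $1\le T\le\Delta$, and let $0<\varepsilon\le1$. There are integers $K_0$ and $s$, depending only on $(\Delta,T,B,\varepsilon)$, with the following property. Whenever $K_0\mid K$, every demand has a lossless block code of length $s$ and load at most $T+\varepsilon$ with*
$$N=\frac{2\,n_{\mathcal P}\,K}{\Delta+T-1}.$$
*For $T=1$, every demand also has a lossless code of load at most $1$ with $N=3n_{\mathcal P}K/\Delta$. In both codes, the sets $\mathcal P_n$ and $\mathcal T_n$ do not depend on the demand.*

Adding users with zero demands gives the same rates asymptotically for all $K\to\infty$.

*Proof.* Part I constructs regular graphs with nested cuts of any depth. Part II places servers on the vertices of such a graph and users on its edges. Each level of cuts shrinks, by a fixed factor, the set of file components that interfere at a user.

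**Part I (Graphs with Nested Cuts).**

**Definition 1.** A graph $G=(V,E)$ has *nested cuts of depth $m$* if there are partitions $\mathcal K_0=\{E\},\mathcal K_1,\dots,\mathcal K_m$ of $E$, each refining the previous one, with the following properties. For every $i$, every class $C\in\mathcal K_i$ and every connected component $\Pi$ of $G-C$:

- **(N1)** no edge of $C$ has both ends in $\Pi$;
- **(N2)** if $i<m$, the edges of $C$ with an end in $\Pi$ lie in distinct classes of $\mathcal K_{i+1}$.

Both conditions survive restriction to a subgraph $G'$, because each component of $G'-C$ lies in a component of $G-C$.

The vertices of our graphs will be classes of words. For a finite alphabet $A$, let $A^*$ be the set of words over $A$, and let $\varnothing$ be the empty word. A *substitution* $\sigma:A^*\to A'^*$ replaces each letter of $A$ by a fixed letter of $A'$ or by $\varnothing$. One example is the map $r_a:A^*\to(A\setminus\{a\})^*$ that deletes the letter $a$.

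We define an equivalence relation $\sim_m$ with finitely many classes on $A^*$, for every $m\ge1$ and every finite $A$. Let $u\sim_1v$ if each letter occurs with the same parity in $u$ and $v$.

Given $\sim_m$ on all alphabets, define $\sim_{m+1}$ by recursion on $|A|$. The empty alphabet has only one word. For non-empty $A$, form the finite alphabet
$$\hat A=\{(a,[x]) : a\in A,\ x\in(A\setminus\{a\})^*\},$$
where $[x]$ is the $\sim_{m+1}$-class of $x$ over the smaller alphabet $A\setminus\{a\}$. Define $\lambda:A^*\to\hat A^*$ by
$$\lambda(\varnothing)=\varnothing,\qquad \lambda(ua)=\lambda(u)\,(a,[r_au]), \tag{4}$$
and set
$$u\sim_{m+1}v\iff\lambda(u)\sim_m\lambda(v). \tag{5}$$
This relation has finitely many classes, because $\sim_m$ has finitely many on $\hat A^*$.

**Lemma 2.** *For all $m\ge1$, all words $u\sim_m v$ over $A$ and all $a\in A$:*

1. *$\sigma u\sim_m\sigma v$ for every substitution $\sigma$;*
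2. *$ua\sim_m va$, $\ au\sim_m av$, and $aa\sim_m\varnothing$;*
3. *the lengths of $u$ and $v$ have the same parity.*

*Proof of Lemma 2.* The case $m=1$ is clear. Assume the lemma for $m$ and all alphabets. We prove it for $m+1$ by induction on $|A|$, the empty alphabet being trivial. Let $u\sim_{m+1}v$.

For item 1, let $\sigma:A^*\to A'^*$ be a substitution. Define a substitution $\hat\sigma$ from $\hat A$ to $\widehat{A'}$ by
$$\hat\sigma(a,[x])=\begin{cases}\varnothing,&\sigma a=\varnothing,\\ (\sigma a,[r_{\sigma a}\sigma x]),&\text{otherwise.}\end{cases}$$
It is well defined by item 1 for the alphabet $A\setminus\{a\}$. Since $r_{\sigma a}\sigma r_a y=r_{\sigma a}\sigma y$ for every word $y$, equation (4) gives $\lambda\sigma=\hat\sigma\lambda$. Now (5) and item 1 for $\sim_m$ give $\sigma u\sim_{m+1}\sigma v$.

For item 2, item 1 gives $[r_au]=[r_av]$. Hence $ua\sim_{m+1}va$ by (4), (5) and item 2 for $\sim_m$. Next, define a substitution of $\hat A$ by
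$$\theta(a',[x])=(a',[r_{a'}(a)\,x]).$$
It is well defined by item 2 for the alphabet $A\setminus\{a'\}$. By (4), $\lambda(au)=(a,[\varnothing])\,\theta(\lambda(u))$, and likewise for $v$. Items 1 and 2 for $\sim_m$ give $au\sim_{m+1}av$. Finally, $\lambda(aa)=(a,[\varnothing])(a,[\varnothing])\sim_m\varnothing$.

Item 3 holds because $\lambda$ preserves length. ∎

By item 2, the quotient $A^*/\!\sim_m$ is a finite group in which every letter squares to the identity. Let $X_m(A)$ be its Cayley graph. Its vertices are the classes $[u]$, and the edge $\{[u],[ua]\}$ has label $a$.

By items 1 and 3, the parity of the number of occurrences of each letter is constant on every class. Thus $X_m(A)$ is simple, bipartite and $|A|$-regular, with one edge of each label at each vertex.

**Lemma 3.** *The graph $X_m(A)$ has nested cuts of depth $m$ in which $\mathcal K_1$ is the partition by labels.*

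*Proof of Lemma 3.* At level $0$ the components are single vertices, so (N1) and (N2) hold. At level $1$, the parity of the letter $a$ changes exactly along the edges labelled $a$, which gives (N1). This settles $m=1$.

Assume the lemma for $m$ and all alphabets, and let $G=X_{m+1}(A)$. By (5), the map $[u]\mapsto[\lambda(u)]$ is well defined and injective. By (4), it sends the edge $\{[u],[ua]\}$ to an edge of $X_m(\hat A)$ with label $(a,[r_au])$. So $G$ is a subgraph of $X_m(\hat A)$.

Restrict levels $1,\dots,m$ of $X_m(\hat A)$ to $G$, and call the results $\mathcal K_2,\dots,\mathcal K_{m+1}$. They refine $\mathcal K_1$ and inherit (N1) and (N2).

It remains to check (N2) at level $1$. Take two edges labelled $a$ that meet the same component of $G$ with its $a$-edges removed. Their ends in that component can be written as $[u]$ and $[ux]$, with $x\in(A\setminus\{a\})^*$. If the edges lie in the same class of $\mathcal K_2$, then
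$$[r_au]=[r_au]\,[x]\quad\text{in the group }(A\setminus\{a\})^*/\!\sim_{m+1}.$$
Hence $x\sim_{m+1}\varnothing$ over $A\setminus\{a\}$. By item 1 of Lemma 2, the same holds over $A$. Thus $[ux]=[u]$, and the two edges coincide. ∎

**Part II (Construction of the Code).**

Set
$$d=\Delta-T+1,\qquad q=\lceil2\Delta/\varepsilon\rceil,\qquad\tau=1/q,\qquad m=\lceil q\ln(Bq)\rceil .$$
These choices give
$$\tau+B(1-\tau)^m\le 2/q\le\varepsilon/\Delta. \tag{6}$$
Let $G=(V,E)=X_m([d])$. Write $e^+$ and $e^-$ for the ends of an edge $e$ in the left and right sides of the bipartition. For $\phi:V\to\mathbb Z$, put $\nabla\phi(e)=\phi(e^+)-\phi(e^-)$.

*a) Step 1: Isolating an edge.* A pair $(S,Z)$ of edge sets *isolates* the edge $k$ if some $\phi:V\to\mathbb Z$ satisfies
$$\nabla\phi(k)=1,\qquad\nabla\phi(e)=0\quad\text{for all }e\notin S\cup Z\cup\{k\}. \tag{7}$$
The next lemma isolates every edge by two sparse random sets. Their joint law depends on the edge, but their separate laws do not.

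**Lemma 4.** *Let $\zeta$ be the law of a $\tau$-random subset of $E$. There is a law $\nu$ on subsets of $E$, under which every edge is present with probability $(1-\tau)^m$, such that the following holds. For every edge $k$, there is a coupling $(S,Z)$ of $\nu$ and $\zeta$, with rational probabilities, that always isolates $k$.*

*Proof of Lemma 4.* For each $i$ and each $C\in\mathcal K_i$, we define a law $\nu_C$ on subsets of $C$. If $i=m$, the subset is $C$ itself. If $i<m$, call the classes of $\mathcal K_{i+1}$ inside $C$ its *children*. Independently for each child $C'$, let $S_{C'}$ be empty with probability $\tau$, and otherwise draw it from $\nu_{C'}$. Let $\nu_C$ be the law of the union of these sets. Each edge of $C$ is then present with probability $(1-\tau)^{m-i}$.

We prove the following claim by downward induction on $i$.

> For $C\in\mathcal K_i$ and $k\in C$, one can couple $S\sim\nu_C$ with a $\tau$-random subset $Z$ of $C\setminus\{k\}$, with rational probabilities, so that $(S,Z)$ always isolates $k$.

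Let $\Pi$ be the component of $G-C$ containing $k^+$, and let $\chi$ be its indicator function. The gradient $\nabla\chi$ is supported on the edges of $C$ with an end in $\Pi$, which we call boundary edges. By (N1), $\nabla\chi(k)=1$. If $i=m$, then $S=C$, and $\phi=\chi$ satisfies (7).

Let $i<m$. By (N2), each child contains at most one boundary edge. We generate pairs $(S_{C'},Z_{C'})$ independently for the children $C'$.

If $C'$ contains no boundary edge other than $k$, draw $S_{C'}$ as above. Let $Z_{C'}$ be an independent $\tau$-random subset of $C'\setminus\{k\}$.

If $C'$ contains a boundary edge $k'\ne k$, then $k\notin C'$, and we choose between two options.

- With probability $\tau$, let $S_{C'}$ be empty. Let $Z_{C'}$ consist of $k'$ and a $\tau$-random subset of $C'\setminus\{k'\}$.
- With probability $1-\tau$, call $k'$ *active*. Draw $(S_{C'},Z_{C'})$ from the coupling for $(C',k')$, and let $\phi_{k'}$ be a corresponding function in (7).

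In all cases, $S_{C'}$ has the required law and $Z_{C'}$ is a $\tau$-random subset of $C'\setminus\{k\}$. The unions $S$ and $Z$ therefore have the required laws. Put
$$\phi=\chi-\sum_{k'\text{ active}}\nabla\chi(k')\,\phi_{k'}.$$
Each $\nabla\phi_{k'}$ is supported in the child containing $k'$, and that child contains no other boundary edge. So $\nabla\phi(k)=1$, and $\nabla\phi$ vanishes on active edges. The remaining boundary edges other than $k$ lie in $Z$. A non-boundary edge in the support of $\nabla\phi$ lies in $S_{C'}\cup Z_{C'}$ for some child $C'$. This proves the claim.

Take $i=0$ and $\nu=\nu_E$, and add $k$ to $Z$ independently with probability $\tau$. ∎

*b) Step 2: Labelling components and time slots.* Let $s$ be a common denominator of all probabilities in the couplings of Lemma 4. Label the file components $u\in[s]$ by edge sets $S_u$, using each set $S$ exactly $s\nu(S)$ times. Label the time slots $t\in[s]$ by edge sets $Z_t$, using each set $Z$ exactly $s\zeta(Z)$ times. For every edge $e$,
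$$|\{u:e\in S_u\}|=(1-\tau)^ms,\qquad|\{t:e\in Z_t\}|=\tau s. \tag{8}$$

The coupling for $k$, multiplied by $s$, is a non-negative integer table whose margins are these multiplicities. Matching slots to components according to the table gives a permutation $\pi_k$ of $[s]$ such that $(S_{\pi_k(t)},Z_t)$ isolates $k$ for every $t$. Let $\phi_{k,t}$ be a corresponding function in (7).

*c) Step 3: Encoding and decoding on one tile.* Fix a tile. Place a server on every vertex of $G$ and a user on every edge. Suppose that user $k$ wants a linear combination $y_k\in\mathbb R^s$ of the tile's monomials $w_{\mathbf p}$. In slot $t\in[s]$, server $n$ sends
$$z_n(t)=\sum_{k\in E}\phi_{k,t}(n)\,y_k(\pi_k(t)). \tag{9}$$
This is linear in the monomials that the server evaluates.

For each edge $e$, server $e^+$ also sends a *correction*, consisting of

1. the symbol $y_e(\pi_e(t))$, for every $t$ with $e\in Z_t$;
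2. the symbol $w_{\mathbf p}(u)$, for every $\mathbf p$ in the tile and every $u$ with $e\in S_u$.

By (8) and (6), a correction has at most $\varepsilon s/\Delta$ symbols.

User $e$ recovers $y_e(\pi_e(t))$ for each $t$ as follows. If $e\in Z_t$, this symbol is in the correction. Otherwise the user computes
$$z_{e^+}(t)-z_{e^-}(t)=y_e(\pi_e(t))+\sum_{k\ne e}\nabla\phi_{k,t}(e)\,y_k(\pi_k(t)).$$
Since $e\notin Z_t$, condition (7) shows that a term of the sum can be non-zero only if $e\in S_{\pi_k(t)}$. In that case the correction contains component $\pi_k(t)$ of every monomial of the tile. The user forms $y_k(\pi_k(t))$ from these symbols and subtracts the term. As $\pi_e$ is a permutation, the user obtains all of $y_e$, exactly and by linear operations.

*d) Step 4: Counting servers.* Give each server $T-1$ further users, and let it send their combinations directly. Each server now reaches $d+T-1=\Delta$ users. Its load is at most
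$$1+d\varepsilon/\Delta+(T-1)\le T+\varepsilon .$$
The $|V|$ servers serve
$$K_0=|V|\Big(\frac d2+T-1\Big)=|V|\,\frac{\Delta+T-1}{2}$$
users.

Assign every tuple of $\mathcal U$ to one tile containing it. This splits each $F_k$ into $n_{\mathcal P}$ summands. Use one copy of the construction for each tile and each group of $K_0$ users, and let every user add its summands. Then $N=n_{\mathcal P}|V|K/K_0$, as claimed.

For the second code, let $T=1$. Give each left vertex a twin server with the same tile and the same users. The twin sends that vertex's corrections, which total at most $\varepsilon s\le s$ symbols. All loads are then at most $1$, and $3|V|/2$ servers serve $\Delta|V|/2$ users on a tile. This completes the proof of Theorem 1. ∎

**Remark 1.** The number $v_m(d)$ of vertices of $X_m([d])$ satisfies $v_1(d)=2^d$, $v_m(0)=1$ and
$$v_{m+1}(d)\le v_m\big(d\,v_{m+1}(d-1)\big).$$
Our bounds on $K_0$ and $s$ are therefore of Ackermann type. The number of linear operations per symbol in (9) can also be very large. Theorem 1 is a capacity result and does not give a practical code.

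### B. Converse and Capacity

**Theorem 2.** *Let $T$ be an integer with $1\le T<b$. Consider a lossless block code of any length and of load at most $\rho$ for a generic demand.*

1. *If $\rho<T+1$, then $N\ge 2n_{\mathcal P}K/(\Delta+T)$.*
2. *If $\rho<T+1/b$, $\ T\le\Delta-3$ and $g:=\lfloor(b-1)/(T\Delta)\rfloor\ge1$, then*
$$N\ge\frac{2\,n_{\mathcal P}\,K}{\Delta+T-1+1/g}.$$

*Proof.* Fix a tile $\beta$ and consider only its $N_\beta$ servers. The *degree* of a user is the number of these servers that transmit to it. For a set $J$ of users, let $\mathcal N(J)$ be the set of these servers that transmit to some user of $J$. Lemma 1, applied to private tuples of the tile, gives
$$|J|\le\rho\,|\mathcal N(J)|\qquad\text{whenever }|J|\le b. \tag{10}$$

*Item 1.* By (10), every user has degree at least one, and no server has $T+1$ users of degree one. Counting links gives $\Delta N_\beta\ge2K-TN_\beta$. Summing over the tiles proves the bound.

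*Item 2.* We first sharpen (10) to
$$|J|\le T\,|\mathcal N(J)|\qquad\text{whenever }|J|\le b. \tag{11}$$
A violating set would have $|\mathcal N(J)|<b$. It would then satisfy $\rho|\mathcal N(J)|<T|\mathcal N(J)|+1\le|J|$, contrary to (10).

Since $Tg\Delta+1\le b$, inequality (11) has the following consequence.

> $(*)$ For any set of $x\le g\Delta$ servers, at most $Tx$ users have all their servers in that set.

Let $H$ be the multigraph whose vertices are the servers and whose edges are the users of degree two. Consider a component with $v$ vertices and $e\ge v-1$ edges. Let its servers have $\ell$ users of degree one and $h$ links to users of degree at least three. Then $2e+\ell+h\le\Delta v$.

Give the component the weight $\omega=e+\ell+h/3$. The weights of all components sum to at least $K$. It suffices to show that
$$\omega\le\tfrac12(\Delta+T-1+1/g)\,v, \tag{12}$$
and then to sum over components and tiles.

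Suppose first that $v\le g\Delta$. Then $e+\ell\le Tv$ by $(*)$, so
$$\omega=\frac{2e+\ell+h}{3}+\frac{2(e+\ell)}3-\frac e3\le\frac{(\Delta+2T-1)v+1}{3}\le\frac{(\Delta+T-1)v}{2}.$$
The last inequality is equivalent to $(\Delta-T-1)v\ge2$, which holds because $T\le\Delta-3$.

Suppose next that $v>g\Delta$. Root a spanning tree of the component at a leaf, and take a lowest vertex whose subtree has at least $g$ vertices. This subtree has at most $1+(\Delta-1)(g-1)\le(\Delta-1)g$ vertices. Removing it leaves a tree with more than $g$ vertices. Repeating the step while more than $g\Delta$ vertices remain partitions the component into trees with between $g$ and $g\Delta$ vertices.

Such a tree with $x$ vertices has $x-1$ edges. By $(*)$, it carries at most $(T-1)x+1$ users of degree one. Hence $\ell\le(T-1+1/g)v$, and
$$\omega\le\tfrac12(2e+\ell+h)+\tfrac12\ell$$
gives (12). ∎

Theorems 1 and 2 together bound the capacity (1).

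**Corollary 1.** *If $1\le T\le\Delta$ and $T<b$, then*
$$\frac{\Delta+T-1}{2n_{\mathcal P}}\ \le\ C(T)\ \le\ \frac{\Delta+T}{2n_{\mathcal P}}.$$
*For fixed $\Delta$ and $T\le\Delta-3$, we have $n_{\mathcal P}\,C(T)\to(\Delta+T-1)/2$ as $b\to\infty$.*

When $\Delta\le b$, the single-shot and multi-shot schemes of [1] have rate $\Delta/(n_{\mathcal P}\lceil\Delta/T\rceil)\le T/n_{\mathcal P}$. Their rate thus grows roughly in proportion to the number of shots, whereas the capacity depends on $T$ only through the sum $\Delta+T$.

### C. Arbitrary Task Assignments

One might hope to do better with sliding windows, or with task sets that are not boxes. For large parameters this changes only lower-order terms.

**Theorem 3.** *Let $P\ge2$, let $T\ge1$ be an integer, and let $n_{\mathcal P}$ be the number of standard tiles. Allow each $\mathcal P_n$ to be any set of at most $B=\Lambda^\Gamma$ tuples. Every lossless block code of load less than $T+1$ for a generic demand satisfies*
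$$R\le\frac{\Delta}{2n_{\mathcal P}}\Big(1-\frac1P\Big)^{-\Gamma}\Big(1+\frac T\Delta+\Big(\frac TB\Big)^{1/(T+1)}\Big).$$

*Proof.* The number $M$ of non-constant tuples satisfies
$$M\ge\binom L\Gamma(P-1)^\Gamma=n_{\mathcal P}B\Big(1-\frac1P\Big)^{\Gamma}.$$
For non-constant $\mathbf p$, say that server $n$ *covers* $(k,\mathbf p)$ if $k\in\mathcal T_n$ and $\mathbf p\in\mathcal P_n$. Lemma 1 did not use the shape of the sets $\mathcal P_n$. It shows that all $KM$ pairs are covered. With $t=T+1$, it also shows that the pairs covered only by a given server contain no $t\times t$ rectangle.

We bound the number of these pairs by the argument of Kővári, Sós and Turán [11]. Let $x_{\mathbf p}$ of them have second entry $\mathbf p$. Any $t$ users of the server share at most $T$ such tuples, so
$$\sum_{\mathbf p}\binom{x_{\mathbf p}}t\le T\binom\Delta t,\qquad\text{and hence}\qquad\sum_{\mathbf p}\max(x_{\mathbf p}-T,0)^t\le T\Delta^t.$$
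Hölder's inequality gives $\sum_{\mathbf p}x_{\mathbf p}\le\xi$, where $\xi=TB+\Delta B(T/B)^{1/t}$.

Thus at most $N\xi$ pairs are covered exactly once, and all others are covered at least twice. It follows that $N\Delta B\ge2KM-N\xi$, which rearranges to the claim. ∎

### D. The Number of Users

The size of our graphs may be far from optimal. However, no code approaches the single-shot capacity in a small system when $\Delta$ and $b$ are large.

**Proposition 1.** *Let $b\ge4$, $\ 0<\eta\le1$ and $\eta\Delta>24$. Suppose that a generic demand has a lossless block code of load less than $1+1/b$ with $N\le(3-\eta)\,n_{\mathcal P}K/\Delta$. Then*
$$K\ge\Big(\frac{\eta\Delta}6-3\Big)^{\lfloor b/4\rfloor}.$$

*Proof.* Some tile has $\Delta N_\beta\le(3-\eta)K$. We use the notation of the proof of Theorem 2. Inequality (11) holds with $T=1$, since its derivation used only the bound on the load.

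All degrees are positive and their average is at most $3-\eta$. So at least $\eta K/2$ users have degree at most two. At most $N_\beta$ users have degree one. The multigraph $H$ therefore has at least $\delta N_\beta$ edges, where $\delta=\eta\Delta/6-1$. Repeatedly deleting vertices of degree below $\delta$ leaves a non-empty subgraph of minimum degree at least $\delta$.

In this subgraph, grow a breadth-first tree to depth $r=\lfloor b/4\rfloor$. Suppose that two non-tree edges each have an end at depth below $r$. Together with the tree paths from their ends to the root, they form a subgraph with at most $4r\le b$ edges and with more edges than vertices. This contradicts (11).

Every vertex at depth below $r$ thus has at least $\delta-2$ children. Hence $K\ge N_\beta\ge(\delta-2)^r$. ∎

## V. Numerical Comparison

The table lists the number of servers per user, $N/K$, for $T=1$ in three settings.

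- Setting A is Example 1, with $L=\Gamma=1$, $P=\Lambda=100$ and $\Delta=20$.
- Setting B is [1, Example 4], with $L=3$, $\Gamma=2$, $P=6$, $\Lambda=3$ and $\Delta=6$. For each pair of subfunctions, its four tile closures have $9$, $6$, $6$ and $4$ private tuples.
- Setting C uses standard tiles with $L=5$, $\Gamma=3$, $P=40$, $\Lambda=20$ and $\Delta=50$.

| | A | B | C |
|---|---|---|---|
| Number of tiles $n_{\mathcal P}$ | 1 | 12 | 80 |
| Private tuples $b$ | 99 | 4 | 6859 |
| Schemes of [1] | 1 | 11 | 80 |
| Lower bound (3) for scalar codes | 0.838 | 6.53 | 79.4 |
| Theorem 1, load $1$ | 0.15 | 6 | 4.8 |
| Theorem 1, load $1+\varepsilon$ | **0.1** | **4** | **3.2** |
| Lower bound of Theorem 2, $\varepsilon<1/b$ | 0.098 | 3.42 | 3.199 |

Lower bounds are rounded down, and the entries for Theorem 1 assume $K_0\mid K$. In each setting, even the code without overhead uses fewer servers than any scalar code needs in the worst case.

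## VI. Discussion and Conclusions

With linear block codes, many users and a vanishing load overhead, the size of a tile does not limit how many users can share a server. Two servers per user and tile suffice, and for generic demands on large tiles only a few users per server can manage with one. For $\Delta\le b$ and $b\ge2$, the single-shot rate of [1] can therefore be improved by a factor between $\Delta/2$ and $(\Delta+1)/2$. For fixed $\Delta\ge4$, this factor tends to $\Delta/2$ as $b$ grows.

Two questions remain open. At load exactly $1$, we place the best rate only between $\Delta/(3n_{\mathcal P})$ and the bounds of Theorem 2, so we do not know whether the overhead $\varepsilon$ can be removed. There is also a wide gap between the exponential number of users required by Proposition 1 and the Ackermann-type bound of Remark 1.
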